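# Attainable efficiency gains in integrative survival analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molstad and Patra (2021) showed that fitting several Cox models under a correct rank constraint leaves no population with a larger asymptotic covariance than a separate fit. We ask which gains the populations can obtain simultaneously. With a fixed number $p$ of predictors and rank $r$, each population has $q=p-r$ nontrivial variance ratios. For a given coefficient matrix with nonzero columns, we call a collection of ratios attainable if study designs can approach it arbitrarily closely. When $r=2$ and no two columns are proportional, ratios in $[0,1]$ with total $rq$ are attainable exactly when they are the eigenvalue angles, measured in full turns, of unitary matrices whose product is the identity. For $q\ge2$, this rule holds in rank $r$ if and only if the loadings are distinct points of a rational normal curve. For every rank and almost every loading matrix, ratios in $[0,1]$ that differ by at most $1/2$ within each population are attainable exactly when they are the eigenvalues of Hermitian matrices with sum $rI$. To prove this, we show that every solution of the additive Horn problem with spectra of width at most $1/2$ also solves the multiplicative problem, whatever the number and size of the matrices. No larger constant has this property.

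**Keywords:** Cox proportional hazards model, Horn's problem, integrative survival analysis, parabolic bundles, reduced-rank regression, relative efficiency.

## 1 Introduction

Survival studies of a single cancer type are often small, and a main reason for analyzing many types together is to estimate each type's coefficients more precisely. The benefit need not be shared evenly. One population may gain much and another nothing, and within a population some contrasts may improve far more than others. It is therefore useful to know which patterns of improvement can occur, and which are excluded whatever the sample sizes and predictor distributions.

Consider $J$ populations with hazards $h_{j0}(t)\exp(x^\top b_j)$, where $x\in\mathbb R^p$. Suppose that $B_*=(b_1,\dots,b_J)=UV^\top$ has rank $r$, with $U\in\mathbb R^{p\times r}$ and $V\in\mathbb R^{J\times r}$. The rows $v_1^\top,\dots,v_J^\top$ of $V$ are the *loadings* of the populations on $r$ shared factors. We assume throughout that $1\le r<\min(p,J)$ and that no $b_j$ is zero, and we put $q=p-r$.

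Molstad and Patra (2021) maximize the sum of the $J$ partial log-likelihoods subject to rank and sparsity constraints. Their asymptotic theory, whose setting we adopt, takes $p$ fixed, the rank correctly specified, and neither a sparsity constraint nor a ridge penalty. Let $n$ be the total sample size. Let $D_j\succ0$ be the per-subject information matrix of population $j$ multiplied by its limiting sample fraction $\kappa_j$. Under the usual regularity conditions, their Theorem 1 gives $\sqrt n\,\mathrm{vec}(\widehat B-B_*)$ the asymptotic covariance

$$\Sigma=T(T^\top DT)^+T^\top,\qquad T=[V\otimes I_p,\ I_J\otimes U],\qquad D=\mathrm{BlockDiag}(D_1,\dots,D_J).\tag{1}$$

Their Theorem 2 states that the $j$th diagonal block $\Sigma_j$ satisfies $\Sigma_j\preceq D_j^{-1}$, the covariance of a separate fit. Thus the eigenvalues of each $D_j\Sigma_j$ lie in $[0,1]$. Our question is which of these eigenvalues can occur together.

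We make three contributions. First, we answer the question completely for two factors. The answer is governed by the multiplicative Horn problem, which concerns eigenvalues of unitary matrices whose product is the identity, and we identify all loadings of higher rank with the same answer. Second, for every rank and almost every $V$, we answer it whenever the nontrivial ratios within each population differ by at most $1/2$. Third, to obtain this we prove a comparison between the additive and multiplicative Horn problems that is uniform in the number and size of the matrices, with the best possible constant. All proofs are in the appendices.

An *array* is a real $J\times q$ matrix $\lambda$ with nonincreasing rows $\lambda_j$. Row $j$ has mean $\bar\lambda_j$ and *spread* $\lambda_{j1}-\lambda_{jq}$. We write $\Lambda$ for the set of arrays with entries in $[0,1]$ and total $rq$. The ordered eigenvalues of a Hermitian matrix $A$ are $\mathrm{spec}(A)$, and $e(x)=\exp(2\pi\sqrt{-1}\,x)$ for a scalar or matrix $x$. We say that $V$ is in *general position* if every $r$ of its rows are linearly independent.

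## 2 Methodology

### 2.1 Efficiency criterion

For a contrast $a^\top b_j$, the ratio of the integrative to the separate asymptotic variance is $a^\top\Sigma_ja/a^\top D_j^{-1}a$. Its stationary values are the eigenvalues of $D_j\Sigma_j$. We will see that $r$ of them always equal one. The other $q$ form row $j$ of an array $\lambda$, which we call the *efficiency profile*.

Hold $B_*$ fixed, and let the sample fractions, predictor distributions, baseline hazards and censoring distributions vary. We denote the closure of the resulting set of profiles by $\mathcal P(V)$ and call its elements *attainable*. We will compare it with

$$\mathcal H=\Big\{\lambda\in\Lambda:\ \sum_jA_j=rI_q\ \text{ for some Hermitian }A_j\text{ with }\mathrm{spec}(A_j)=\lambda_j\Big\},$$

$$\mathcal U=\big\{\lambda\in\Lambda:\ Q_1\cdots Q_J=I_q\ \text{ for some unitary }Q_j\text{ with eigenvalues }e(\lambda_{j1}),\dots,e(\lambda_{jq})\big\}.$$

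Both sets are polytopes with known inequalities. For $\mathcal H$ these are Horn's inequalities (Klyachko, 1998; Knutson and Tao, 1999). For $\mathcal U$ they come from quantum Schubert calculus (Agnihotri and Woodward, 1998; Belkale, 2001).

### 2.2 Related methods and analyses

In classical reduced-rank regression, all responses share one design (Anderson, 1999). In our setting, if the $D_j$ are proportional, then each row of the profile is constant and equals a weighted leverage of $v_j$. The possible leverages are known to fill a matroid base polytope (Gelfand et al., 1987; Barthe, 1998). The new phenomena here come from nonproportional information matrices. These are typical of Cox models, whose information depends on the coefficients and on censoring.

Variance ratios are also used to measure borrowing of strength in a given multivariate meta-analysis (Jackson et al., 2017). Work on shared subspaces has concentrated on rates. For example, Cai, Chakraborty and Kpotufe (2026) obtain sharp rates that depend on the geometry of the task parameters, and list task-dependent covariances as a remaining challenge. We know of no earlier description of the joint range of the ratios in (1).

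Describing attainable spectra through inequalities over subspaces is an established technique. Our Proposition 2 is an instance of results of Klyachko (1998) and Franks (2018), and we include a proof because we need real matrices. Our contribution is to solve the resulting inequalities. Passing between vector bundles and their spaces of sections is familiar from moduli theory, usually after a large twist (Álvarez-Cónsul and King, 2007). Crawley-Boevey (2004) also encodes parabolic bundles on the line by linear algebra. In our problem the twist is prescribed by the rank.

Finally, the additive and multiplicative problems are known to agree when the spreads are small *in total*. The critical and theta levels of Belkale, Gibney and Mukhopadhyay (2015) give agreement when $\sum_j(\bar\lambda_j-\lambda_{jq})\le1$ or $\sum_j(\lambda_{j1}-\lambda_{jq})\le2$. These conditions become more restrictive as $J$ grows. Theorem 3 requires only a bound on the largest spread.

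## 3 Computation

### 3.1 Reduction to the shared parameters

Choose orthonormal coordinates in which the first $r$ axes span the column space of $U$. Let

$$S_j=D_{j,22}-D_{j,21}D_{j,11}^{-1}D_{j,12}$$

be the corresponding $q\times q$ Schur complement, and define

$$\pi_j=v_j^\top\otimes I_q,\qquad M=\sum_j\pi_j^\top S_j\pi_j,\qquad L_j=S_j^{1/2}\pi_jM^{-1}\pi_j^\top S_j^{1/2}.\tag{2}$$

**Proposition 1.** *The eigenvalues of $D_j\Sigma_j$ are $r$ ones together with $\lambda_j=\mathrm{spec}(L_j)$, and $\lambda\in\Lambda$. Every tuple of real positive definite matrices $(S_1,\dots,S_J)$ arises from Cox models with coefficient matrix $B_*$, bounded predictors and censoring at a fixed time.*

We will use three consequences without further comment. By continuity, semidefinite $S_j$ with $M\succ0$ also give attainable profiles. The set $\mathcal P(V)$ is unchanged if the rows of $V$ are rescaled or $V$ is multiplied on the right by an invertible matrix. Finally, block diagonal $S_j$ combine attainable arrays with $q_1$ and $q_2$ columns into one with $q_1+q_2$ columns.

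### 3.2 A criterion for attainability

Let $g=(g_1,\dots,g_J)\in GL_q(\mathbb C)^J$, and let $g_{ji}$ consist of the first $i$ rows of $g_j$, with $g_{j0}=0$. For an array $\lambda$ and a subspace $E\subseteq\mathbb C^q$, define

$$\mathrm{wt}_j(E)=\sum_{i=1}^q\lambda_{ji}\big(\dim g_{ji}E-\dim g_{j,i-1}E\big)=\sum_{i=1}^qc_{ji}\dim g_{ji}E,$$

where $c_{ji}=\lambda_{ji}-\lambda_{j,i+1}$ and $\lambda_{j,q+1}=0$. If $\lambda\in\Lambda$, then $c_{ji}\ge0$ and $\sum_ic_{ji}\le1$. Hence

$$0\le\mathrm{wt}_j(E)-\mathrm{wt}_j(E')\le\dim E-\dim E'\qquad\text{whenever }E'\subseteq E.\tag{3}$$

**Proposition 2.** *An array $\lambda\in\Lambda$ is attainable if and only if some $g$ satisfies*

$$\dim W\le\sum_j\mathrm{wt}_j(\pi_jW)\qquad\text{for every subspace }W\subseteq\mathbb C^{rq}.\tag{4}$$

*Moreover, one real $g$, depending on $V$, satisfies (4) for all attainable $\lambda$.*

## 4 Asymptotic properties

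We begin with restrictions that hold for all loadings. For a set $C$ of populations, let $V_C$ be the corresponding submatrix of $V$.

**Theorem 1.** *The set $\mathcal P(V)$ is a convex polytope contained in $\mathcal H$. The vectors $(\bar\lambda_1,\dots,\bar\lambda_J)$ with $\lambda\in\mathcal P(V)$ form the polytope*

$$\Big\{h\in[0,1]^J:\ \sum_jh_j=r,\quad\sum_{j\in C}h_j\le\mathrm{rank}(V_C)\ \text{ for all }C\Big\}.\tag{5}$$

*For any fixed per-subject information matrices, a dense subset of (5) is reached by varying only the sample fractions.*

In particular, the ratios average $r/J$ under every design, and a population whose loading is outside the span of the others gains nothing. The inclusion in $\mathcal H$ is less immediate, because the matrices $L_j$ themselves need not sum to $rI_q$.

Next, we call the loadings *polynomial* if

$$v_j=\gamma_jR\,(1,t_j,\dots,t_j^{r-1})^\top,\qquad j=1,\dots,J,$$

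for an invertible real matrix $R$, nonzero scalars $\gamma_j$ and distinct real numbers $t_j$. Equivalently, they are distinct points of a real rational normal curve. This is a property of the true $B_*$, and the estimator makes no use of it.

**Theorem 2.** *If the loadings are polynomial, then $\mathcal P(V)=\mathcal U$. This includes every $V$ in general position with $\min(r,J-r)\le2$. Conversely, if $q\ge2$ and $\mathcal P(V)=\mathcal U$, then the loadings are polynomial.*

No unitary matrices appear in (1), so we comment on where they come from. For polynomial loadings, a subspace $W$ in (4) is a space of vector-valued polynomials, and $\pi_j$ is evaluation at $t_j$. We show that it suffices to test spaces of sections of subbundles on the projective line. This step uses the bound $\lambda_{j1}\le1$, which is the efficiency theorem of Molstad and Patra. The remaining inequalities are the stability conditions that characterize unitary monodromy.

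Allowing proportional coefficient vectors completes the answer for two factors.

**Corollary 1.** *Let $r=2$, and let $C_1,\dots,C_K$ be the classes of populations with proportional coefficient vectors. An array $\lambda\in\Lambda$ is attainable if and only if there are Hermitian $A_j$ with $\mathrm{spec}(A_j)=\lambda_j$ whose class sums $H_k=\sum_{j\in C_k}A_j$ satisfy*

$$H_k\preceq I_q\quad(k=1,\dots,K),\qquad e(H_1)\cdots e(H_K)=I_q.$$

When $3\le r\le J-3$, almost no loadings are polynomial. To treat this case we need the following result, which does not involve the Cox model.

**Theorem 3.** *Let $J$ and $q$ be arbitrary. Suppose that Hermitian $q\times q$ matrices $A_1,\dots,A_J$ sum to zero and that each spectrum has spread at most $1/2$. Then there are unitary matrices $Q_j$, conjugate to $e(A_j)$, with $Q_1\cdots Q_J=I_q$. Consequently, $\mathcal H$ and $\mathcal U$ contain the same arrays with all spreads at most $1/2$.*

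*The constant cannot be increased uniformly in $q$. If $q\ge2$, $r=2$, $J=2q$ and $q/(2q-1)<c\le1$, then $\mathcal H\setminus\mathcal U$ contains an array with all spreads at most $c$.*

The proof reduces to extreme points, where either the matrices split into smaller blocks or each has at most two eigenvalues. We settle the second case by adapting the argument of Schofield (1992) for the canonical stability of quiver representations.

Theorem 2 gives an inner bound on $\mathcal P(V)$ for almost all loadings, and Theorem 1 gives an outer bound. Theorem 3 identifies a region where the two bounds coincide.

**Theorem 4.** *Fix $p$, $J$ and $r$. For all polynomial loadings, and for Lebesgue almost every $V$,*

$$\mathcal U\subseteq\mathcal P(V)\subseteq\mathcal H.$$

*For these $V$, an array $\lambda\in\Lambda$ with all spreads at most $1/2$ is attainable if and only if $\lambda\in\mathcal H$.*

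The spread condition holds, for example, whenever every nontrivial ratio is at most $1/2$. In that regime the attainable gains are given by Horn's inequalities and, outside a null set, do not depend on the loadings.

## 5 Examples

### 5.1 Pan-cancer dimensions

The fitted model of Molstad and Patra (2021) has 18 cancer types, six factors and 20 proteins. Had the proteins and the correct rank been fixed in advance, each type would have 14 nontrivial ratios, and the 252 ratios would average $1/3$. Theorem 1 and Weyl's inequalities also give, for every type $l$,

$$\lambda_{l1}+\sum_{j\ne l}\lambda_{jq}\ \le\ r\ \le\ \lambda_{lq}+\sum_{j\ne l}\lambda_{j1}.$$

Hence no population's spread exceeds the sum of the other spreads. If 17 types each have equal ratios in all 14 directions, so does the eighteenth.

### 5.2 Two factors and four predictors

Let $r=q=2$, let $V$ be in general position, and write $s_j$ for the spreads. By Theorem 2 and the solution of the unitary problem in dimension two (Biswas, 1998), $\lambda\in\Lambda$ is attainable exactly when

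$$\sum_{j\in C}s_j-\sum_{j\notin C}s_j\le|C|-1\qquad\text{for every }C\text{ of odd size}.$$

Suppose that $J=4$ and the last population has ratios $(0.5,0.5)$. The other three can each have ratios $(0.8,0.2)$, but they cannot each have $(0.9,0.1)$. Both arrays satisfy every restriction in Theorem 1.

### 5.3 Three factors and six populations

Let $r=3$, $q=2$ and $J=6$, with $V$ in general position. Give three populations the ratios $(1,0)$ and three the ratios $(1/2,1/2)$. Appendix D shows that this array is attainable exactly when the six loadings, viewed as points of the projective plane, do not lie on a conic. Thus $\mathcal P(V)$ is not determined by which sets of loadings are linearly dependent.

## 6 Discussion

Two questions remain. First, for nonpolynomial loadings of rank at least three, we have no explicit list of inequalities covering spreads above $1/2$. Proposition 2 describes that region only implicitly, and Section 5.3 shows that the answer must involve algebraic relations among the loadings. Second, we do not know whether Theorem 4 holds for every $V$ in general position.

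Our results concern all designs, and approaching some profiles requires nearly singular information matrices. It would be useful to describe the smaller set reached under a bound on their condition numbers.

## Appendix A. Results used from the literature

**(F1)** (Bennett et al., 2008, finiteness theorem applied to Gaussian inputs.) Let $B_a:\mathbb R^N\to\mathbb R^{N_a}$ be finitely many surjective linear maps, and let $c_a>0$. Suppose that $\sum_ac_aN_a=N$ and that $\dim W\le\sum_ac_a\dim B_aW$ for every subspace $W$. Then there is $C<\infty$ such that

$$\prod_a(\det Y_a)^{c_a}\le C\det\Big(\sum_ac_aB_a^\top Y_aB_a\Big)\qquad\text{for all }Y_a\succ0.$$

**(F2)** (The theorem of Mehta and Seshadri, 1980, in the form used by Agnihotri and Woodward, 1998, and Belkale, 2001.) Fix distinct points $t_1,\dots,t_J$ of the complex projective line $\mathbb P^1$ and an integer $\rho$. Let $\lambda$ be an array with total $\rho q$ and all spreads at most one. Unitary matrices with eigenvalues $e(\lambda_{ji})$ and product $I_q$ exist if and only if, for some $g$,

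$$\rho k-d\le\sum_j\mathrm{wt}_j(\mathcal F_{t_j})\tag{6}$$

for every subbundle $\mathcal F\subseteq\mathcal O^q$, where $k$ is its rank and $-d$ its degree. The arrays with this property form a convex set.

In those papers the rows are centered, which changes neither condition. Inequality (6) expresses parabolic semistability through the quotient bundles $\mathcal F^*$, with flags given by the row spaces of the $g_{ji}$.

**(F3)** (Fulton, 2000.) The possible spectra of a sum of matrices with given spectra are the same for real symmetric and for Hermitian matrices.

**(F4)** (Strømme, 1987.) For $0<k<q$ and $d\ge0$, the subbundles of $\mathcal O^q$ on $\mathbb P^1$ with rank $k$ and degree $-d$ form a variety of dimension $qd+k(q-k)$.

We also use the Riemann–Roch formula on $\mathbb P^1$, namely $h^0-h^1=\text{degree}+\text{rank}$.

## Appendix B. Proofs of the propositions

**Proof of Proposition 1.** For any factorization $D=K^\top K$ with $K$ invertible, $K\Sigma K^\top$ is the orthogonal projector onto $K\,\mathrm{range}(T)$. In our coordinates, $\mathrm{range}(T)$ consists of the vectors with $j$th block $(a_j,\pi_jw)$, where $a_j\in\mathbb R^r$ and $w\in\mathbb R^{rq}$ are arbitrary.

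Choose $K=\mathrm{BlockDiag}(K_j)$, with $K_j$ block upper triangular and lower right block $S_j^{1/2}$. Then $K\,\mathrm{range}(T)$ has blocks $(a_j',S_j^{1/2}\pi_jw)$, with $a_j'$ arbitrary. The $j$th diagonal block of the projector is therefore

$$K_j\Sigma_jK_j^\top=\mathrm{BlockDiag}(I_r,L_j),$$

and this matrix is similar to $D_j\Sigma_j$. The $L_j$ are the diagonal blocks of a projector of rank $rq$, so $\lambda\in\Lambda$.

For the last assertion, take unit baseline hazards, censoring at time one, and $x=(z,\xi)$. Let $z$ be uniform on $[-1,1]^r$, and let $\xi$ be bounded and independent of $z$, with covariance $\Omega_j$ in population $j$. The information matrix integrates, over observed failure times, the covariance of $x$ under its hazard-weighted law among subjects at risk. These weights depend only on $z$. Hence $D_j$ is block diagonal, and

$$S_j=\kappa_j\Pr\nolimits_j(\text{failure by time one})\,\Omega_j.$$

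Since $\Omega_j\succ0$ is arbitrary, so is $S_j$. ∎

**Proof of Proposition 2.** *Choice of $g$.* Let $\tau=(w,(d_{ji}))$ range over the finitely many integer tuples with $0\le w\le rq$ and $0\le d_{ji}\le i$. Let $Z_\tau$ be the set of pairs $(V,g)\in\mathbb C^{J\times r}\times GL_q(\mathbb C)^J$ for which some $w$-dimensional subspace $W$ satisfies $\dim g_{ji}\pi_jW\le d_{ji}$ for all $j,i$. This set is Zariski closed, because the rank conditions are closed and the Grassmannian is projective. Condition (4) says that

$$w\le\sum_{j,i}c_{ji}d_{ji}\qquad\text{for every }\tau\text{ with }(V,g)\in Z_\tau.\tag{7}$$

Fix $V$, and choose a real $g^0$ outside those slices $\{g:(V,g)\in Z_\tau\}$ that are proper subsets of $GL_q(\mathbb C)^J$. If (7) holds for any $g$, it holds for $g^0$. In particular, the arrays in $\Lambda$ that satisfy (4) for some $g$ form a closed polytope.

*Necessity.* By closedness, it suffices to treat the profile of positive definite $S_j$. Put $g_j=O_jS_j^{1/2}$, where $O_j$ is orthogonal and $O_jL_jO_j^\top=\mathrm{diag}(\lambda_j)$. The rows of $g_j\pi_jM^{-1/2}$ are then orthogonal, with squared lengths $\lambda_{ji}>0$. If $\Pi_{ji}$ projects onto the span of the first $i$ rows, (2) gives $\sum_{j,i}c_{ji}\Pi_{ji}=I$. Letting $P$ be the orthogonal projector onto $M^{1/2}W$, we obtain

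$$\dim W=\sum_{j,i}c_{ji}\,\mathrm{tr}(\Pi_{ji}P)\le\sum_{j,i}c_{ji}\,\mathrm{rank}(\Pi_{ji}P)=\sum_j\mathrm{wt}_j(\pi_jW).$$

*Sufficiency.* Put $B_{ji}=g^0_{ji}\pi_j$. By (4), the maps with $c_{ji}>0$ satisfy the hypotheses of (F1). For $X\succ0$, define

$$Y_{ji}=(B_{ji}XB_{ji}^\top)^{-1},\qquad S_j=\sum_ic_{ji}(g_{ji}^0)^\top Y_{ji}\,g_{ji}^0.$$

The corresponding $M$ has $\mathrm{tr}(XM)=\sum_{j,i}ic_{ji}=rq$, so $\det(XM)\le1$. It follows from (F1) that

$$\Phi(X)=\sum_{j,i}c_{ji}\log\det(B_{ji}XB_{ji}^\top)-\log\det X$$

is bounded below. Its derivative along $X^{1/2}\exp(tH)X^{1/2}$ at $t=0$ is $\mathrm{tr}\{H(X^{1/2}MX^{1/2}-I)\}$. The affine-invariant metric on positive definite matrices is complete. Ekeland's variational principle therefore gives a sequence of matrices $X$ along which $X^{1/2}MX^{1/2}\to I$.

For each $j$, the matrices $X^{1/2}B_{ji}^\top Y_{ji}B_{ji}X^{1/2}$ are nested orthogonal projectors of ranks $1,\dots,q$. Thus $X^{1/2}\pi_j^\top S_j\pi_jX^{1/2}$ has eigenvalues $\lambda_j$, padded with zeros. The eigenvalues of $L_j$ are the $q$ largest eigenvalues of $M^{-1}\pi_j^\top S_j\pi_j$, and so they converge to $\lambda_j$. ∎

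## Appendix C. Proof of Theorem 1

By (7), $\mathcal P(V)$ is a polytope. Taking $W=\mathbb C^r\otimes E$ in (4) gives $r\dim E\le\sum_j\mathrm{wt}_j(E)$ for all $E\subseteq\mathbb C^q$. This is condition (4) for the array $\lambda/r$ and the rank one loadings $v_j\equiv1$. For those loadings, a profile consists of the spectra of the matrices $M^{-1/2}S_jM^{-1/2}$, which sum to $I_q$. Proposition 2 and compactness now give $\lambda\in\mathcal H$.

Let $M_C=\sum_{j\in C}\pi_j^\top S_j\pi_j$. Since $M_C\preceq M$,

$$q\sum_{j\in C}\bar\lambda_j=\mathrm{tr}(M^{-1}M_C)\le\mathrm{rank}(M_C)=q\,\mathrm{rank}(V_C).$$

Hence the row means lie in (5).

Changing the sample fractions replaces $S_j$ by $\exp(\theta_j)S_j$, and a common factor has no effect on the profile. The vector of row means is the gradient of $q^{-1}\log\det M(\theta)$. By the Cauchy–Binet formula, $\det M(\theta)$ is a polynomial in the $\exp(\theta_j)$ with nonnegative coefficients. Its logarithm is thus the log-partition function of a finite exponential family, so the closure of the range of its gradient is convex.

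If $C$ indexes a basis among the $v_j$, letting $\theta_j\to-\infty$ for $j\notin C$ sends the row means to the indicator of $C$. The convex hull of these indicators is (5) (Edmonds, 1970). ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

### D.1 Polynomial loadings

We may take $v_j=(1,t_j,\dots,t_j^{r-1})^\top$. Then $\mathbb C^{rq}=H^0(\mathcal O(r-1)^q)$, and $\pi_j$ is evaluation at $t_j$. By Proposition 2 and (F2), it suffices to show that (4) is equivalent to (6) with $\rho=r$, for each $g$ and each $\lambda\in\Lambda$.

Assume (4), and let $\mathcal F$ have rank $k$ and degree $-d$. The space $W=H^0(\mathcal F(r-1))$ has dimension at least $rk-d$ by Riemann–Roch, and $\pi_jW\subseteq\mathcal F_{t_j}$. Thus (4) and the first inequality in (3) give (6).

Conversely, assume (6), and let $W\ne0$. Let $\mathcal G\subseteq\mathcal O(r-1)^q$ be the subsheaf generated by $W$. Write its saturation as $\mathcal F(r-1)$, where $\mathcal F\subseteq\mathcal O^q$ is a subbundle of rank $k$ and degree $-d$. The torsion sheaf $\mathcal F(r-1)/\mathcal G$ has fiber $\mathcal F_{t_j}/\pi_jW$ at $t_j$. Its length is therefore at least $\sum_j\ell_j$, where $\ell_j=k-\dim\pi_jW$.

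Since $\mathcal G$ is a quotient of a trivial bundle, $H^1(\mathcal G)=0$. Riemann–Roch, (6) and the second inequality in (3) now give

$$\dim W\le h^0(\mathcal G)\le rk-d-\sum_j\ell_j\le\sum_j\{\mathrm{wt}_j(\mathcal F_{t_j})-\ell_j\}\le\sum_j\mathrm{wt}_j(\pi_jW).$$

Hence $\mathcal P(V)=\mathcal U$.

### D.2 Recognizing polynomial loadings

Let $V$ be in general position, and write $v_{r+a}=\sum_{b=1}^rG_{ab}v_b$ for $1\le a\le J-r$. All minors of $G$ are nonzero. We claim that the loadings are polynomial if the matrix $(1/G_{ab})$ has rank at most two. This is the Cauchy matrix criterion of Roth and Lempel (1989), and we recall its proof.

Factoring $(1/G_{ab})$ through $\mathbb R^2$ and applying a generic rotation gives

$$1/G_{ab}=\alpha_a\beta_b(t_{r+a}-t_b),\qquad\alpha_a\beta_b\ne0.$$

If $G$ has at least two rows and two columns, its nonzero minors force $t_1,\dots,t_J$ to be distinct. If it has only one row or column, such a representation exists for any distinct $t_j$.

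Put $\nu(t)=(1,t,\dots,t^{r-1})^\top$ and $\omega(t)=\prod_{b\le r}(t-t_b)$. Define $R$ by $R\nu(t_b)=\omega'(t_b)v_b/\beta_b$ for $b\le r$. Lagrange interpolation gives $R\nu(t_{r+a})=\alpha_a\omega(t_{r+a})v_{r+a}$, which proves the claim. The rank condition is automatic when $\min(r,J-r)\le2$.

### D.3 The converse

If $V$ is not in general position, choose $r$ dependent rows. The array with ones in those rows and zeros elsewhere belongs to $\mathcal U$ but violates (5).

Now suppose that $V$ is in general position and is not polynomial. By D.2, after relabeling, the matrix $(1/G_{ab})_{a,b\le3}$ is nonsingular. We may take $v_1,\dots,v_r$ to be the standard basis. For $w=(w_1,\dots,w_r)$, we then have $\pi_bw=w_b$ and $\pi_{r+a}w=\sum_bG_{ab}w_b$.

First let $q=2$. Choose $u_1,u_2,u_3$ spanning $\mathbb R^2$ with sum zero, and put

$$N=\{(x_1u_1,x_2u_2,x_3u_3,0,\dots,0):x\in\mathbb R^3\}.$$

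For $a\le3$, the map $\pi_{r+a}:N\to\mathbb R^2$ is onto. Its kernel is spanned by the vector $z_a$ with coordinates $x_b=1/G_{ab}$. The three vectors $z_a$ form a basis of $N$. Writing $Z=(z_1,z_2,z_3)$, we can therefore choose $S_{r+a}\succ0$ so that $Z^\top\pi_{r+a}^\top S_{r+a}\pi_{r+a}Z$ is the diagonal matrix with a zero in position $a$ and ones elsewhere.

Choose the other matrices as follows. For $b\le3$, let $S_b$ be $\sigma$ times the projector onto $u_b^\perp$. For $3<b\le r$, let $S_b=\sigma I_2$. For $j>r+3$, let $S_j=0$.

Then $M=\sigma M_1+M_0$, where $\ker M_1=N$ and $Z^\top M_0Z=2I_3$. Thus $M\succ0$, and block inversion gives $M^{-1}\to ZZ^\top/2$ as $\sigma\to\infty$. It follows that $\lambda_{r+a}\to(1/2,1/2)$ for $a\le3$. The first $r$ rows have at most $2r-3$ nonzero entries, each at most one, and their total tends to $2r-3$. Hence the limiting profile has rows

$$\lambda_b=(1,0)\ \ (b\le3),\qquad\lambda_b=(1,1)\ \ (3<b\le r),\qquad\lambda_{r+a}=(\tfrac12,\tfrac12)\ \ (a\le3),$$

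and zeros elsewhere.

For $q>2$, adjoin $q-2$ copies of the column $h$ with $h_j=1$ for $j<r$, $h_{r+1}=h_{r+2}=1/2$, and zeros elsewhere. This column is attainable by (5).

For every $q\ge2$, unitary matrices corresponding to the resulting attainable array must have $Q_{r+1}=Q_{r+2}=-I$, $Q_{r+3}\ne I$, and all other $Q_j=I$. Their product is not $I$, so $\mathcal P(V)\ne\mathcal U$. ∎

### D.4 Proof of Corollary 1

Rescale the loadings to be equal within classes, and let $V'$ have one row for each class. The matrix $M$ depends only on the sums $S_k'=\sum_{j\in C_k}S_j$. For $j\in C_k$, put $R_k=\pi_jM^{-1}\pi_j^\top\succ0$. Then $R_k^{1/2}S_jR_k^{1/2}$ has spectrum $\lambda_j$, and the matrices $H_k'=R_k^{1/2}S_k'R_k^{1/2}$ give a profile for $V'$.

We claim that $\lambda\in\mathcal P(V)$ exactly when there are real symmetric $A_j$ with spectra $\lambda_j$ whose class sums $H_k$ have spectra forming an array in $\mathcal P(V')$. Necessity follows from the preceding paragraph and compactness.

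For sufficiency, take a sequence of tuples $(S_k')$ for which $\mathrm{spec}(H_k')\to\mathrm{spec}(H_k)$. After passing to a subsequence and rotating the $A_j$ within each class, we may assume $H_k'\to H_k$. Write $A_j=H_k^{1/2}N_jH_k^{1/2}$ with $N_j\succeq0$ and $\sum_{j\in C_k}N_j=I$. The matrices

$$S_j=R_k^{-1/2}(H_k')^{1/2}N_j(H_k')^{1/2}R_k^{-1/2}$$

have class sums $S_k'$, and their profiles tend to $\lambda$. This proves the claim.

By (F3), the $A_j$ may equally be taken Hermitian. If $K\ge3$, apply Theorem 2 to $V'$, noting that each class may be conjugated by its own unitary matrix. If $K=2$, both conditions reduce to $H_1=H_2=I_q$. ∎

## Appendix E. Proofs of Theorems 3 and 4

### E.1 Reduction to projectors

We prove the first assertion of Theorem 3 by induction on $q$, the case $q=1$ being immediate. Subtracting scalars whose sum is zero, we may assume that every $A_j$ has trace zero.

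Let $\mathcal K$ be the compact set of spectral arrays of traceless Hermitian tuples with sum zero and spreads at most $1/2$. By the convexity in (F2), it suffices to treat an extreme point of the convex hull of $\mathcal K$. Such a point belongs to $\mathcal K$. Let $(A_j)$ realize it.

If the $A_j$ have a common nontrivial invariant subspace, they split into two blocks. Each block tuple has sum zero and spreads at most $1/2$, so the induction hypothesis applies. We may therefore assume that only scalar matrices commute with all the $A_j$.

Consider the map $(X_j)\mapsto\sum_j[X_j,A_j]$ from skew-Hermitian tuples to traceless Hermitian matrices. It is onto, since a Hermitian matrix orthogonal to its image commutes with every $A_j$. By the implicit function theorem, the members of any sufficiently close traceless Hermitian tuple can be individually conjugated to have sum zero.

If some $A_j$ had three distinct eigenvalues, we could move an intermediate one by $\pm\epsilon$ and recenter. If it had two eigenvalues less than $1/2$ apart, we could multiply it by $1\pm\epsilon$. In either case our array would be the midpoint of two distinct elements of $\mathcal K$, contrary to extremality. Hence

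$$A_j=\tfrac12\{(m_j/q)I-P_j\}$$

for orthogonal projectors $P_j$ of ranks $m_j$, possibly zero, and $\sum_jP_j$ is a scalar matrix.

### E.2 Choice of subspaces

Let $E_j$ be the range of $P_j$. We first show that

$$ZE_j\subseteq E_j\ \text{ for all }j\quad\Longrightarrow\quad Z\text{ is a scalar matrix}.\tag{8}$$

Because $\sum_jP_j$ is scalar,

$$\sum_j\big\{\|P_jZ(I-P_j)\|_F^2-\|(I-P_j)ZP_j\|_F^2\big\}=\sum_j\mathrm{tr}\{P_j(ZZ^*-Z^*Z)\}=0.$$

Under the hypothesis of (8), the subtracted terms vanish, and hence so do the others. Thus $Z$ commutes with every $P_j$ and is scalar. Property (8) concerns the dimension of the solution space of a linear system, so it persists under small perturbations of the $E_j$.

Fix distinct $t_j\in\mathbb P^1$. For a subbundle $\mathcal F\subset\mathcal O^q$ of rank $0<k<q$ and degree $-d$, put

$$l=q-k,\qquad a_j=\dim(E_j\cap\mathcal F_{t_j}),\qquad f_j=m_j-a_j.$$

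For fixed $\mathcal F$, the subspaces $E_j$ with a given value of $a_j$ have codimension $a_j(l-f_j)$ in their Grassmannian. Suppose that given numerical data $(k,d,a_1,\dots,a_J)$ satisfy $\sum_ja_j(l-f_j)>kl+qd$. By (F4), the tuples $(E_j)$ that admit a subbundle with these data lie in a proper subvariety.

There are only countably many choices of numerical data. We can therefore perturb the $E_j$, keeping (8), so that every such subbundle satisfies

$$\sum_ja_j(l-f_j)\le kl+qd.\tag{9}$$

### E.3 Verification of stability

Let $\mathcal Q=\mathcal O^q/\mathcal F$. The bundle $\mathcal Hom(\mathcal Q,\mathcal F)$ has rank $kl$ and degree $-qd$, so its space of sections has dimension at least $kl-qd$. The image of $E_j$ in $\mathcal Q_{t_j}$ has dimension $f_j$. Requiring a section to send this image into $E_j\cap\mathcal F_{t_j}$ imposes at most $f_j(k-a_j)$ linear conditions.

A nonzero section meeting all these conditions would give a nonzero composite

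$$\mathcal O^q\to\mathcal Q\to\mathcal F\to\mathcal O^q.$$

This composite is a constant matrix with square zero that preserves every $E_j$, which contradicts (8). Hence

$$\sum_jf_j(k-a_j)\ge kl-qd.\tag{10}$$

Subtracting (10) from (9) gives $\sum_j(qa_j-km_j)\le2qd$.

Choose $g_j$ so that its first $q-m_j$ rows have kernel $E_j$. For the array of spectra of the $A_j$,

$$\sum_j\mathrm{wt}_j(\mathcal F_{t_j})=\frac12\sum_j\Big(\frac{km_j}{q}-a_j\Big)\ge-d.$$

This is (6) with $\rho=0$, and the cases $k=0$ and $k=q$ hold with equality. By (F2), the required unitary matrices exist.

If $\lambda\in\mathcal H$ has spreads at most $1/2$, apply this result after subtracting $rI$ from $A_1$. Since $e(r)=1$, we obtain $\lambda\in\mathcal U$. The inclusion $\mathcal U\subseteq\mathcal H$ follows from Theorems 1 and 2 applied to any polynomial loadings.

### E.4 Sharpness

Let $r=2$, $J=2q$ and $\gamma=(2q-1)c/q\in(1,2)$. Give the first $2q-1$ rows the value $(c,0,\dots,0)$, and give the last row the constant value $2-\gamma$.

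For $j<2q$, let $u_j\in\mathbb C^q$ be the unit vector with $m$th entry $q^{-1/2}e\{jm/(2q-1)\}$. Then $\sum_{j<2q}c\,u_ju_j^*=\gamma I$, so the array belongs to $\mathcal H$.

For any $V$ and $g$, some nonzero $w\in\mathbb C^{2q}$ solves the $2q-1$ equations $g_{j1}\pi_jw=0$, $j<2q$. For $W=\mathbb Cw$, the right side of (4) is at most $2-\gamma<1$. The array is therefore not attainable, and by Theorem 2 it is not in $\mathcal U$. This completes the proof of Theorem 3. ∎

### E.5 Proof of Theorem 4

Let $F(V,g)$ be a nonzero polynomial that vanishes on every $Z_\tau$ of Appendix B other than those equal to the whole space. For almost every real $V$, there is a $g$ with $F(V,g)\ne0$. Each inequality in (7) for this pair is then also among the inequalities for every other pair $(V',g')$.

Proposition 2 gives $\mathcal P(V')\subseteq\mathcal P(V)$ for all loadings $V'$ of the same dimensions. Taking $V'$ polynomial yields $\mathcal U\subseteq\mathcal P(V)$ by Theorem 2, which also covers polynomial $V$ directly. Theorems 1 and 3 give the remaining assertions. ∎
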